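# Choosing the parameter of four classical dual feasible functions is NP-hard

Claude

*Autonomous unpublished manuscript*

**Abstract:** The dual feasible functions $f_{FS,1}$, $f_{VB,2}$, $f_{CCM,1}$ and $f_{BJ,1}$ depend on one parameter each, and they serve as cheap substitutes for the linear programming bound of the cutting stock problem. We ask how hard it is to choose the parameter. For each family, and for integer data in binary encoding, it is NP-complete to decide whether any parameter improves on the material bound. This holds even if all item lengths are arbitrarily close to a third of the stock length $L$, where the linear programming bound itself is computable in polynomial time. Up to polynomial factors, enumeration finds the best parameter in time $L$, and a $(1+\varepsilon)$-optimal one in time $1/\varepsilon$. Under the Strong Exponential Time Hypothesis, neither exponent can be lowered. For a fixed number of item lengths, the best parameter can be found in polynomial time.

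**Key-Words:** Dual feasible functions; Dominance; Parameter choice; Lower bounds; Computational complexity.

## 1 Introduction

A function $f:[0,1]\to[0,1]$ is *dual feasible* if $\sum x_i\le1$ implies $\sum f(x_i)\le1$ for every finite list of numbers in $[0,1]$. The *maximal* dual feasible functions (MDFFs) are nondecreasing and satisfy
$$f(0)=0,\qquad f(x)+f(1-x)=1. \tag{1}$$
See [7] for a survey.

An instance of the one-dimensional cutting stock problem (1D-CSP) consists of a stock length $L\ge2$, item lengths $l_1,\dots,l_m\le L$ and demands $b_1,\dots,b_m$. All data are positive integers in binary encoding. Put $x_i:=l_i/L$. An MDFF $f$ gives the lower bound
$$z[f]:=\sum_{i=1}^m b_if(x_i)\le z_{LP}\le z_{IP},$$
where $z_{IP}$ is the least number of stock lengths needed and $z_{LP}$ is the value of the continuous relaxation over all cutting patterns. The identity function gives the *material bound* $z_M:=\sum b_ix_i$.

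We consider the four families of MDFFs compared by Rietz, Alves and Valério de Carvalho [18]. By (1), it suffices to define them for $0<x<1/2$. We write $\operatorname{frac}(t):=t-\lfloor t\rfloor$ and denote every parameter by $C$.

- For an integer $C\ge2$, called $k+1$ in [12, 18]:
$$f_{FS,1}(x;C)=\begin{cases}x,&\text{if }Cx\in\mathbb Z,\\ \lfloor Cx\rfloor/(C-1),&\text{otherwise.}\end{cases}$$
- For an integer $C\ge2$ [7, 21]: $\ f_{VB,2}(x;C)=(\lceil Cx\rceil-1)/(C-1)$.
- For a real $C\ge1$ [6]: $\ f_{CCM,1}(x;C)=\lfloor Cx\rfloor/\lfloor C\rfloor$.
- For a real $C\ge1$ [4]:
$$f_{BJ,1}(x;C)=\frac1{\lfloor C\rfloor}\left(\lfloor Cx\rfloor+\max\left\{0,\frac{\operatorname{frac}(Cx)-\operatorname{frac}(C)}{1-\operatorname{frac}(C)}\right\}\right).$$

For $F\in\{FS,VB,CCM,BJ\}$, let $z_F$ be the supremum of $z[f]$ over the family. By [18, Propositions 1 and 2], each $f_{FS,1}$ agrees on the multiples of $1/L$ with some $f_{BJ,1}$, and each $f_{VB,2}$ agrees there with some $f_{CCM,1}$. For equal parameters, we also have $f_{VB,2}\le f_{FS,1}$ and $f_{CCM,1}\le f_{BJ,1}$ on $(0,1/2)$. Hence
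$$z_{VB}\le z_F\le z_{BJ}\quad\text{for every }F,\text{ if all }x_i<1/2. \tag{2}$$

Dominance tells us which families to keep, but it leaves the parameter to be chosen. In [18], trying all parameters is judged too expensive, and a heuristic based on continued fractions is used instead. This suggests the following question: *can the best parameter be found quickly, at least when $z_{LP}$ itself is easy to compute?*

Unless P = NP, the answer is no for all four families. It is already NP-complete to decide whether $z_F>z_M$, on instances with at most three pieces per pattern and a known optimal solution. Moreover, the running time of plain enumeration has the optimal exponent in $L$ under the Strong Exponential Time Hypothesis (SETH) [13]. This hypothesis states that for each $\delta>0$ there is a $\kappa$ such that $\kappa$-SAT on $n$ variables cannot be solved in time $O(2^{(1-\delta)n})$.

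We know of no earlier hardness result for these bounds. The closest work concerns cutting planes and Diophantine approximation. Separation is NP-hard for Chvátal–Gomory cuts [10] and split cuts [5] of general systems, and emptiness of the Chvátal closure is NP-hard to decide for general rational simplices [8]. Multipliers of a binary knapsack row are enumerated in pseudo-polynomial time in [16]. Finding a multiplier that brings several numbers close to integers is NP-hard [11, 14]. Our problem is more restricted in three ways: the threshold is fixed to be $z_M$, all numbers lie near $1/3$, and real parameters of the continuous function $f_{BJ,1}$ must be controlled as well as integer ones.

Section 2 gives the algorithms and Section 3 the hardness theorem. Section 4 draws consequences for cutting planes and factorial ratios, and Section 5 concludes.

## 2 Searching for the best parameter

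### 2.1 Enumeration

Let $\langle t\rangle$ be the number in $(0,1]$ congruent to $t$ modulo 1. Put $\varphi:=\operatorname{frac}(C)$. For a real $C\notin\mathbb Z$, possibly negative, choose $y\in[\varphi-1,\varphi]$ with $y\equiv Cx \pmod 1$, and set
$$\pi^+:=\frac{\max\{y,0\}}{\varphi},\qquad \pi^-:=\frac{\max\{-y,0\}}{1-\varphi},\qquad \pi_C(x):=\pi^++\pi^-. \tag{3}$$
This is the coefficient of the Gomory mixed-integer cut. Both endpoints of the interval give $\pi_C(x)=1$. Replacing $C$ by $-C$ and $y$ by $-y$ interchanges $\pi^+$ and $\pi^-$.

Let $d(C):=C-1$ for the first two families, and $d(C):=\lfloor C\rfloor$ for the other two. With $h(x;C):=d(C)\,(f(x;C)-x)$ we have
$$z[f]-z_M=\frac1{d(C)}\sum_{i=1}^m b_i\,h(x_i;C). \tag{4}$$
For $0<x<1/2$, the definitions give the following values.

| Family | $h(x;C)$ |
|---|---|
| $FS$ | $0$ if $Cx\in\mathbb Z$, otherwise $x-\operatorname{frac}(Cx)$ |
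| $VB$ | $x-\langle Cx\rangle$ |
| $CCM$ | $\varphi x-\operatorname{frac}(Cx)$ |
| $BJ$ | $0$ if $C\in\mathbb Z$, otherwise $\varphi\,(x-\pi_C(x))$ |

The other values follow from $h(0;C)=0$ and $h(1-x;C)=-h(x;C)$. Each family attains $z_M$: take $C=L+1$ for $VB$, and $C=L$ otherwise.

Call an admissible parameter a *candidate* if $C$ is an integer, or if $Cx_i$ or $C(1-x_i)$ is an integer for some $i$ with $x_i<1$. For $f_{BJ,1}$, the restriction to such parameters comes from [19]. The next proposition cuts the list down to a finite one.

**Proposition 1.** *For each family, $z_F$ is attained at one of the $O(mL)$ candidates below $L+2$. For $0<\varepsilon\le1$, a function of the family with $(1+\varepsilon)z[f]\ge z_F$ can be found by testing $O(m/\varepsilon)$ parameters.*

*Proof.* We first show that every parameter can be replaced without loss by a candidate with the same integer part. Only $CCM$ and $BJ$ need an argument. Let $c<c'$ be consecutive candidates.

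The bound $z[f_{CCM,1}]$ is constant on $[c,c')$. For $f_{BJ,1}$, the integer parts in the definition and the branch of each maximum stay fixed on $(c,c')$. There the bound has the form $\alpha+\beta/(1-\varphi)$, so it is monotone. It is also continuous on $[\lfloor c\rfloor,\lfloor c\rfloor+1)$. If $c'\notin\mathbb Z$, one of $c,c'$ is therefore at least as good as any parameter between them. If $c'\in\mathbb Z$, boundedness forces $\beta=0$, and $c$ is as good.

Each interval $[j,j+1)$ contains at most $2m+1$ candidates. The sum in (4) has period $L$ in $C$. If it is positive and $C\ge L+2$, then $C-L$ is better than $C$. This proves the first assertion.

The table gives $-1\le h(x;C)\le x$ for $x<1/2$, so $h(x;C)\le2x$ for all $x$. Thus $z[f]\le(1+\varepsilon)z_M$ whenever $C\ge1+2/\varepsilon$. It suffices to test the candidates below $2+2/\varepsilon$ and one parameter that attains $z_M$. ∎

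### 2.2 Two polynomial cases

If no pattern contains three pieces, the largest of the four bounds is easy to find.

**Proposition 2.** *If all $x_i>1/3$, then $z_{CCM}\ge z[f]$ for every MDFF $f$, and $z_{CCM}$ is found by testing at most $m+1$ parameters.*

*Proof.* Let $S$ consist of $1/2$ and those numbers $x_i$, $1-x_i$ that lie in $(1/3,1/2)$. For $\lambda\in S$, the function $f_{CCM,1}(\cdot\,;1/\lambda)$ equals $0$ below $\lambda$, $1/2$ on $[\lambda,1-\lambda]$, and $1$ above $1-\lambda$.

Given $f$, draw $t$ uniformly from $(0,1/2)$ and let $\lambda:=\min\{x\in S:f(x)>t\}$. The expected value of $f_{CCM,1}(x;1/\lambda)$ equals $f(x)$ on $S\cup(1-S)$, and it equals $1$ for $x\ge2/3$. Hence some $\lambda\in S$ gives a bound of at least $z[f]$. ∎

For the second case we use two known algorithms. In fixed dimension, a linear function [15], and even an arbitrary rational quadratic polynomial [1], can be minimized over the integer points of a rational polytope in polynomial time. Quadratic minimization is applied in a similar way to split cuts in [2].

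**Proposition 3.** *For fixed $m$, an optimal parameter of each family can be found in polynomial time.*

*Proof.* By (1), $z[f]$ is a constant plus an integer combination of at most $m$ values $f(\bar l_i/L)$ with $0<\bar l_i<L/2$. Every candidate has the form $C=pL/q$, where $p\in\mathbb Z$ and $q$ is one of the positive numbers $L$, $l_i$, $L-l_i$. For $FS$ and $VB$ we use only $q=L$.

Fix $q$, and restrict $C$ to admissible values at most $L+2$. The integers $n_0=\lfloor C\rfloor$ and $n_i=\lfloor C\bar l_i/L\rfloor$ are described by
$$0\le pL-qn_0\le q-1,\qquad 0\le p\bar l_i-qn_i\le q-1.$$
For $FS$ and $VB$, fix for each $i$ whether $p\bar l_i-qn_i$ is zero or at least one. For $BJ$, fix the branch of each maximum. There are at most $2^m$ choices, and each adds only linear constraints.

After multiplication by $d(C)$, the condition $z[f]\ge\zeta$ is linear in the variables $p,n_0,n_i$ for the first three families. For $BJ$, it is quadratic after multiplication by $n_0(1-C+n_0)>0$. So we can decide in polynomial time whether a candidate reaches $\zeta$, and find one if it does. The bounds of these candidates are fractions with denominators at most $2L(L+2)$. Bisection on $\zeta\in[0,\sum b_i]$ therefore finds an optimal candidate. ∎

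## 3 Hardness of the parameter choice

Let $B:=\sum b_i+\log_2L$.

**Theorem 1.** *Fix a rational $\eta\in(0,1/12]$ and $F\in\{FS,VB,CCM,BJ\}$.*

*(a) Deciding whether $z_F>z_M$ is NP-complete. It remains NP-hard if the demands are written in unary, an optimal cutting plan is supplied, and*
$$|x_i-1/3|<\eta\ \text{ for all }i,\qquad z_M\in\mathbb Z,\qquad \lceil z_{LP}\rceil=z_{IP}=z_M+1.$$

*(b) Assume SETH, and let $0<\delta<1$ and $c>0$. Even on these instances, no algorithm decides whether $z_F>z_M$ in time $O(L^{1-\delta}B^c)$. Nor does any algorithm, given $\varepsilon\in(0,1]$, compute a number $z$ with $z\le z_F\le(1+\varepsilon)z$ in time $O((1/\varepsilon)^{1-\delta}B^c)$.*

These instances have only $O(m^3)$ patterns, so $z_{LP}$ is computable in polynomial time.

By (2), one reduction can serve all four families. We arrange that $f_{VB,2}$ beats $z_M$ if a given formula is satisfiable, and that $f_{BJ,1}$ cannot do so otherwise.

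### 3.1 The instances

We begin with the encoding of truth assignments by residues due to Stockmeyer and Meyer [20]. Grouping the variables keeps the modulus small.

**Lemma 1.** *Fix $\kappa\ge3$. From a $\kappa$-CNF formula $\Phi$ on $n$ variables, with $n$ sufficiently large, one can compute in polynomial time an integer $R\le2^{n+o(n)}$ coprime to 6 and a list $\mathcal F$ of pairs $(Q,\rho)$ with the following properties. Each $Q$ divides $R$ and satisfies $2/\eta<Q\le n^{O(1)}$. The formula is satisfiable if and only if some integer $K$ has $K\not\equiv\rho\pmod Q$ for all $(Q,\rho)\in\mathcal F$.*

*Proof.* We may assume that no clause is empty or repeated. Put $\beta:=\lceil2\log_2n\rceil$, and divide the variables into $\lceil n/\beta\rceil$ blocks of at most $\beta$ variables. Give each block its own prime in $(2^\beta,2^{\beta+1})$. The prime number theorem provides enough of them. Their product $R$ is at most $2^{(n/\beta+1)(\beta+1)}=2^{n+o(n)}$.

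Read the last binary digits of the residue of $K$ modulo each prime as an assignment to its block. By the Chinese remainder theorem, every assignment to the $n$ variables arises. For each clause, let $Q\le2^{\kappa(\beta+1)}$ be the product of the primes of the blocks it meets, and list all residues modulo $Q$ that falsify it. ∎

Let $J$ be the least power of two with $J\ge16$ and $J\ge2Q$ for all $(Q,\rho)\in\mathcal F$. Let $U$ be the least power of two with $U>3J^2/\eta$. Put
$$u:=1/U,\qquad a:=Ju,\qquad v:=3a,\qquad w:=a-3u,\qquad L:=3RU,$$
$$A:=\{u,2u,4u,\dots,Ju\}\cup\{v,2v,4v,\dots,Jv\}.$$
Note that $u<1/(36J^2)$. For each $(Q,\rho)\in\mathcal F$, choose an even integer $j\in[0,3J)$ such that
$$\frac13+\frac\rho Q+\frac j{3J}\equiv-\tau\pmod1\quad\text{with}\quad0<\tau\le\frac2{3J}. \tag{5}$$
This is possible because the numbers $j/(3J)$ are equally spaced modulo 1, at distance $2/(3J)$. Set $e_{Q,\rho}:=1/Q+ju$.

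A piece with *offset* $e$ has relative length $1/3+e$. The order contains $8J$ copies of each of the following triples of offsets:

- (T0) $(0,0,0)$;
- (T1) $(e,-e,0)$ for $e\in A$;
- (T2) $(e,e,-2e)$ for $e\in A\setminus\{Ju,Jv\}$;
- (T3) $(e_{Q,\rho},\,-w,\,w-e_{Q,\rho})$ for $(Q,\rho)\in\mathcal F$.

It also contains six *test pieces*, with offsets $-a,-a,-a,v,0,0$. Pieces of equal length are merged into one item.

Each triple fills one stock length exactly, and the test pieces have total relative length 2. If $T$ is the number of listed triples, then
$$z_M=N:=8JT+2.$$
All offsets are multiples of $1/L$. They lie in $(-\eta,\eta)$, because $Jv<\eta$ and $0<e_{Q,\rho}<\eta/2+\eta/J$. The construction takes polynomial time, and
$$L\le2^{n+o(n)},\qquad B\le n^{O(1)}. \tag{6}$$

The test pieces are the only possible source of a gain over $z_M$. The triples (T0)–(T2) nearly determine the residue modulo $U$ of any integer parameter that realizes a gain. Once this residue is fixed, each triple (T3) forbids exactly one residue modulo $Q$.

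### 3.2 Integer parameters and $f_{VB,2}$

For any integer $K$, put $r(e):=\langle K(1/3+e)\rangle$. The sum of $r$ over a listed triple is a positive integer, and so is its sum over the test pieces. We say that $K$ *respects* a triple if the sum over that triple is 1. We call $K$ *calibrated* if
$$K\equiv1\pmod3\quad\text{and}\quad Ku\equiv\frac1{3J}-\theta\pmod1\quad\text{for some }0<\theta<\frac1{9J^2}.$$

**Lemma 2.** *(a) An integer $K$ is calibrated if and only if it respects (T0)–(T2) and the sum of $r$ over the test pieces is 1.*

*(b) For a calibrated $K$,*
$$r(-a)=J\theta,\qquad r(-w)=\frac1J+(J-3)\theta\in\Big(\frac1J,\frac2J\Big). \tag{7}$$
*Such a $K$ respects the triple (T3) of $(Q,\rho)$ if and only if $K\not\equiv\rho\pmod Q$.*

*Proof.* (a) Respecting (T0) is equivalent to $K\equiv1\pmod3$, so we assume this congruence. Then $s(e):=r(e)-1/3$ is the representative of $Ke$ modulo 1 in $(-1/3,2/3]$. A triple is respected exactly when $s$ sums to zero on it.

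Suppose that $K$ respects (T1) and (T2), and that the test sum is 1. By (T1), $s(-e)=-s(e)$, and hence $|s(e)|<1/3$, for all $e\in A$. By (T2), $s$ doubles along both chains in $A$. Thus $s(a)=Js(u)$ and $|s(v)|<1/(3J)$. The test sum is $2-3s(a)+s(v)=1$, so
$$\frac13-\frac1{9J}<s(a)<\frac13.$$
Division by $J$ shows that $K$ is calibrated.

Conversely, let $K$ be calibrated. For $1\le 2^i\le J$ we have
$$s(\pm2^iu)=\pm2^i\Big(\frac1{3J}-\theta\Big),\qquad s(\pm2^iv)=\mp3\cdot2^iJ\theta,$$
since the right-hand sides have the correct residues and absolute values below $1/3$. These values sum to zero on (T1) and (T2), and they give the test sum 1.

(b) Equation (7) follows by substituting the residue of $Ku$. Write $e:=e_{Q,\rho}$. The triple (T3) is respected exactly when $r(e)+r(-w)<1$. By (5),
$$r(e)\equiv\frac{K-\rho}Q-\tau'\pmod1,\qquad\text{where }\tau':=\tau+j\theta\in\Big(0,\frac1J\Big).$$
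If $K\equiv\rho\pmod Q$, then $r(e)>1-1/J$, and the triple is not respected. Otherwise $\operatorname{frac}((K-\rho)/Q)\in[1/Q,1-1/Q]$. Since $\tau'<1/Q$, we obtain $r(e)<1-1/Q\le1-2/J$, and the triple is respected. ∎

**Proposition 4.** *If $\Phi$ is satisfiable, then $z_{VB}\ge N+1/L$.*

*Proof.* The numbers $3$, $U$ and $R$ are pairwise coprime. Hence there is a $K\in\{2,\dots,L+1\}$ that avoids all residues in $\mathcal F$ and satisfies
$$K\equiv1\pmod3,\qquad K\equiv\lfloor U/(3J)\rfloor\pmod U.$$
As $U/(3J)$ is not an integer, $K$ is calibrated with $0<\theta<u$. By Lemma 2, it respects all triples and has test sum 1. Therefore $\sum b_i\langle Kx_i\rangle=N-1$, and (4) gives $z[f_{VB,2}(\cdot\,;K)]=N+1/(K-1)$. ∎

### 3.3 Real parameters and $f_{BJ,1}$

For the converse, we round a successful real parameter, or its negative, to an integer to which Lemma 2 applies.

**Proposition 5.** *If $z_{BJ}>N$, then $\Phi$ is satisfiable.*

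*Proof.* By (4), there is a $C\notin\mathbb Z$ with
$$\sum b_i\,\pi_C(x_i)<N. \tag{8}$$
For the piece with offset $e$, denote the quantities in (3) by $y(e)$, $\pi^\pm(e)$ and $\pi(e)$. Put $\sigma:=1/(4J)$.

*Step 1: two kinds of triples.* For a listed triple, let $P^\pm$ be the sum of $\pi^\pm$ over its pieces, and let $\Delta:=P^++P^--1$. Its lengths add up to 1, so
$$\sum y=\varphi P^+-(1-\varphi)P^-=\varphi+\gamma$$
for an integer $\gamma$. Rearranging gives
$$\varphi\Delta=\gamma+P^-,\qquad(1-\varphi)\Delta=P^+-1-\gamma. \tag{9}$$
The first equation shows $\Delta\ge0$ if $\gamma\ge0$, and the second shows it if $\gamma\le-1$. Inequality (8) reads
$$8J\sum_{\text{triples}}\Delta+\sum_{\text{test}}\pi<2.$$
Hence $\sum_{\text{test}}\pi<2$, and every triple has $\Delta<\sigma$. By (9), only two cases remain:

1. $\gamma=0$ and $P^-<\sigma$;
2. $\gamma=-1$, $P^+<\sigma$ and $P^-\ge1$.

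In the first case we call the triple *positive*.

*Step 2: the triples (T0)–(T2) are positive.* Applying $\Delta\ge0$ to (T0) gives $\pi(0)\ge1/3$. Inequality (8) is unchanged when $C$ is replaced by $-C$, so we may assume $\pi^+(0)\ge1/3$. This excludes the second case for (T0) and (T1). It follows that $\pi^-(e)<\sigma$ for all $e\in A\cup(-A)\cup\{0\}$. A triple (T2) then has $P^-<3\sigma<1$, so it is positive too.

*Step 3: rounding.* Let $K:=\lceil C\rceil=C+1-\varphi$. For a piece of length $x=1/3+e$ in a positive triple, the number $y(e)+(1-\varphi)x$ is congruent to $Kx$ modulo 1. It is at least $(1-\varphi)(x-\pi^-(e))>0$. The three such numbers of the triple add up to $\varphi+(1-\varphi)=1$. Thus $K$ respects every positive triple, and on the pieces of such a triple
$$r(e)=y(e)+(1-\varphi)(1/3+e). \tag{10}$$
Every test offset occurs in (T1). Since $y\le\varphi\pi$, we get
$$\sum_{\text{test}}r\le\varphi\sum_{\text{test}}\pi+2(1-\varphi)<2.$$
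The test sum is therefore 1, and $K$ is calibrated by Lemma 2(a).

*Step 4: the triples (T3) are positive.* The number
$$y':=r(-w)-(1-\varphi)(1/3-w)$$
is congruent to $C(1/3-w)$ modulo 1. We use (7), equation (10) for $e=-a$, and $y(-a)>-\sigma$. They give
$$y'=y(-a)+\frac1J-3\theta-3(1-\varphi)u>-\sigma+\frac1J-\frac5{12J^2}>\sigma.$$
Also $r(-w)<2/J<1/3-w$, so $y'<\varphi(1/3-w)<\varphi$. Hence $y(-w)=y'$ and $\pi^+(-w)>\sigma$. Every triple (T3) contains the offset $-w$, so every such triple is positive.

By Step 3, $K$ respects all triples (T3). Lemmas 2(b) and 1 now show that $\Phi$ is satisfiable. ∎

### 3.4 The optimal value

The optimal value of the instance does not depend on whether the formula is satisfiable.

**Proposition 6.** *For every $\Phi$, we have $N<z_{LP}\le z_{IP}=N+1$.*

*Proof.* The copies of the triples use $N-2$ stock lengths. The test pieces, cut in pairs, use three more. It remains to prove $z_{LP}>N$.

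Call the offsets $\pm v,\pm2v,\pm4v,\dots,\pm Jv$ *marked*. Put $g(e):=e/v$ for marked offsets and $g(e):=0$ for all others. A pattern without waste consists of three pieces whose offsets sum to zero. We claim that $g$ also sums to zero on it.

We may assume that the pattern contains a marked offset. An unmarked offset is either a multiple of $u$ of absolute value at most $v/3$, or has one of the forms
$$1/Q+ju\ \ (j\text{ even}),\qquad-1/Q-j'u\ \ (j'\text{ odd}). \tag{11}$$
We distinguish cases by the number of offsets of the form (11) in the pattern.

1. There is none. The unmarked offsets have a sum of absolute value at most $2v/3$. The marked ones sum to a multiple of $v$, which must then be zero, as claimed.
2. There is one. Then $1/Q$ is a multiple of $1/U$. This is impossible, because $Q>1$ is odd.
3. There are two. Their terms $\pm1/Q\pm1/Q'$ sum to a multiple of $1/U$ with odd denominator and absolute value below 1, hence to zero. So the two offsets have different forms in (11), and their sum is an odd multiple of $u$. This is impossible, because a marked offset is an even multiple of $u$.

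If $z_{LP}=z_M$, an optimal continuous solution uses only patterns without waste and meets every demand exactly. Then $g$ sums to zero over the whole order. But this sum is 1, since the triples contribute 0 and the test pieces contribute 1. ∎

*Proof of Theorem 1.* By Proposition 1, a candidate below $L+2$ is a certificate for $z_F>z_M$, so the problem belongs to NP. By (2) and Propositions 4 and 5,
$$z_F\ge N+1/L\ \text{ if }\Phi\text{ is satisfiable},\qquad z_F=N\ \text{ otherwise}. \tag{12}$$
Taking $\kappa=3$ and using Proposition 6 proves (a).

By (6), a decision algorithm as in (b) would solve $\kappa$-SAT in time $2^{(1-\delta)n+o(n)}$ for every fixed $\kappa$, contrary to SETH. An approximation algorithm as in (b), run with $\varepsilon=1/(2NL)$, would distinguish the two cases of (12) within the same time bound. ∎

## 4 Cutting planes and factorial ratios

The patterns of an instance are the integer points of the simplex
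$$P:=\Big\{\xi\in\mathbb R^m_+:\ \sum l_i\xi_i\le L\Big\}.$$
If all $l_i>L/4$, one can separate over the integer hull of $P$ in polynomial time. The elementary closures of $P$ behave differently.

**Corollary 1.** *Given $P$ with $L/4<l_i<L/2$ for all $i$, and a rational point $\xi\in P$, it is NP-hard to distinguish the case that $\xi$ violates a Chvátal–Gomory cut of $P$ from the case that $\xi$ satisfies every split cut of $P$.*

*Proof.* Take the instance of Section 3 and $\xi:=b/N$. If $\Phi$ is satisfiable, then $z_{CCM}>N$. So $\xi$ violates one of the Chvátal–Gomory cuts $\sum\lfloor Cx_i\rfloor\xi_i\le\lfloor C\rfloor$.

The split closure is described by the Gomory mixed-integer cuts of all real multiples of the equation $\sum x_i\xi_i+\xi_0=1$, where $\xi_0\ge0$ is the slack variable [9, 17]. At our point $\xi_0=0$, so these cuts read $\sum\pi_C(x_i)\xi_i\ge1$ for $C\notin\mathbb Z$. By periodicity we may take $C\ge1$. If $\Phi$ is unsatisfiable, then $z_{BJ}=N$, and all these cuts hold by (4). ∎

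The second consequence is arithmetical. For positive integers $\alpha_i,\beta_j$, Landau's criterion [3, Theorem 3.1] states that $\prod_i(\alpha_i\nu)!\big/\prod_j(\beta_j\nu)!$ is an integer for all $\nu\ge1$ if and only if $\sum_i\lfloor\alpha_it\rfloor\ge\sum_j\lfloor\beta_jt\rfloor$ for all $t\in[0,1]$.

**Corollary 2.** *Deciding whether such a ratio is an integer for all $\nu\ge1$ is coNP-hard for numbers in binary encoding, even if all $\alpha_i$ are equal.*

*Proof.* For the instance of Section 3, consider
$$\frac{(L\nu)!^{\,N}}{\prod_i(l_i\nu)!^{\,b_i}},$$
which has polynomially many factorials. With $C=Lt$, the criterion becomes $N\lfloor C\rfloor\ge\sum b_i\lfloor Cx_i\rfloor$ for $0\le C\le L$. Both sides vanish for $C<1$, and their difference has period $L$. The criterion is thus equivalent to $z_{CCM}\le N$. By (12), this holds exactly when $\Phi$ is unsatisfiable. ∎

## 5 Conclusion

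A single bound from any of the four families is cheap to evaluate. Finding the best one is NP-hard, even on instances where the stronger linear programming bound is available in polynomial time. In particular, unless P = NP, no polynomial-time selection rule, whether based on continued fractions or not, always finds an improving parameter when one exists. For $f_{CCM,1}$, and for the maximum of the four bounds, the difficulty begins exactly at three pieces per pattern.

These are worst-case statements. The hard instances have a very large stock length and many item lengths, and Propositions 1 and 3 show that both features are needed. Under SETH, testing all candidates up to a cutoff already has the best possible exponent, both in $L$ for the exact bound and in $1/\varepsilon$ for an approximation.
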